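\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
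\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\dist}{Dist}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{0.9\textwidth}#1\end{minipage}}\end{center}}

\title{A short convergence proof for first-order robust optimization algorithms via mixing with a Slater point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Postek and Shtern showed that convex robust optimization problems can be solved by first-order methods applied to a lifted Lagrangian, in $\mathcal{O}(1/\epsilon^2)$ iterations in general and in $\mathcal{O}(1/\epsilon)$ iterations for biaffine constraints. Their analysis passes through strong duality, a minimax theorem, and bounds on optimal multipliers. We prove both rates with none of these tools. One convex combination with the Slater point gives an exact penalty inequality with their constants, and one telescoping sum per algorithm does the rest. The same inequality yields their general theorem on ergodically bounded algorithms exactly as stated, and a similar step handles intersections of uncertainty sets. Two examples show that the explicit bounds stated for the two algorithms need small corrections, which we supply.
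\end{abstract}

\section{Introduction}
A robust optimization (RO) problem asks for the cheapest decision that satisfies its constraints for every value of the data in a given uncertainty set \citep{bental2009}. For large instances, first-order methods are attractive because they need only subgradients and projections. The methods of \citet{bental2015} and \citet{honguyen2018} are based on online learning. \citet{postek2021} instead run a saddle-point algorithm once on a lifted Lagrangian, whose form goes back to \citet[Appendix A]{honguyen2018}.

The main result of Postek and Shtern, their Theorem~3, turns a bound on the Lagrangian into bounds on constraint violation and objective error. From it they obtain an $\mathcal{O}(1/\sqrt N)$ rate for the subgradient saddle-point method (SGSP) of \citet{nedic2009}, their Theorem~1, and an $\mathcal{O}(1/N)$ rate for the method of \citet{chambolle2011} (CP), their Theorem~2. We reprove all three results and keep their numbers. Throughout, we refer to the revised version of their paper, which uses CP.

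\head{Standard proofs.} The difficulty is that the averaged iterate is infeasible, so its cost may lie below the optimal value. The usual remedy is an optimal multiplier. Postek and Shtern obtain one from strong duality, lift it by Sion's theorem, and bound it through the optimality conditions. The shortest alternative we know of combines a telescoping estimate, such as that of \citet{lu2023}, with \citet[Theorem 3.60]{beck2017} or \citet[Lemma 3]{zhu2022}. It also needs an optimal multiplier, and a separate bound on its size if the rate is to be explicit. The later analyses of \citet{yao2023} and \citet{thilakasiri2026}, for other algorithms, take the existence of multipliers as a hypothesis.

\head{Research questions.} The final bounds mention the Slater point but no multiplier. This suggests two questions.
\begin{enumerate}
\item \emph{Can the rates be read off directly from the Slater point?}
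\item \emph{Does such an argument retain the explicit constants, and the extension to intersections of sets?}
\end{enumerate}

\head{Contribution.} We answer both questions positively. Any point of the domain becomes feasible after mixing it with the Slater point and one nearby point. Comparing the cost of the mixture with the optimal value gives Proposition~\ref{prop:mix}, which replaces the duality theory (Table~\ref{tab:compare}). The proofs of Theorems~\ref{thm:sgsp} and~\ref{thm:cp} then use only convexity and the basic properties of Euclidean projections. Theorem~\ref{thm:eb} needs one separating hyperplane in addition, because its hypothesis is phrased in terms of multipliers.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of the convergence rates.}\label{tab:compare}
\smallskip
\begin{tabular}{p{3.7cm}p{5.6cm}p{5.4cm}}
\toprule
Step & Postek and Shtern & This paper\\
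\midrule
Lower bound on the cost & Strong duality and optimality conditions (their Proposition 2) & One convex combination (Proposition~\ref{prop:mix})\\
Passage to the lifted space & Sion's theorem (their Proposition 1) & Evaluation at one point (Lemma~\ref{lem:test})\\
Gap estimates & Quoted & Proved in Section~\ref{sec:rates}\\
Intersections of sets & Saddle points of a split problem (their Proposition 4) & One shift along the axis of a cone (Proposition~\ref{prop:shift})\\
\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{thm:eb} is proved with the original constants. The original Theorems 1 and 2 are not quite true as printed: SGSP needs a margin in its bounds on the dual variables, and a factor $2$ must in general be $4$. Neither correction affects the rates. Section~\ref{sec:compare} gives the exact comparison.

The individual devices are classical. Mixing with a Slater point underlies the exact penalty theorem of \citet{zangwill1967} and the error bounds of \citet{robinson1975,robinson1976}; see also \citet{bertsekas1999}. Lemma~\ref{lem:convert} is the subtraction used in the results of Beck and of Zhu et al.\ cited above. The two telescoping sums are those of \citet{nedic2009} and \citet{chambolle2011}, and the use of a nonnegative quadratic form in the second is in the spirit of \citet{lu2023}. Our contribution is to show that mixing supplies everything for which duality was used, including the constants $\bar\lambda$, $R_\bw$ and the sets $\Omega^i$ below.

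\head{Paper structure.} Section~\ref{sec:setting} sets up the problem. Section~\ref{sec:algorithms} proves the penalty inequality and states the guarantees for the two algorithms. Section~\ref{sec:convergence} contains the convergence proofs and the extension to intersections. Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:conclusions} concludes.

\head{Notation.} We write $[m]=\{1,\dots,m\}$ and $[t]_+=\max\{t,0\}$ for a real number $t$. Norms are Euclidean or spectral, and $P_C$ is the projection onto a closed convex set $C$.

\section{Problem setting and assumptions}\label{sec:setting}
\subsection{The robust problem}
We study
\begin{equation}\label{eq:ro}
\min_{\bx\in X}\ \bc^\top\bx\qquad\text{s.t.}\qquad f_i(\bx):=\max_{\bz_i\in Z^i}g_i(\bx,\bz_i)\le0,\quad i\in[m],\qquad \bA\bx=\bb .
\end{equation}
Here $X\subseteq\real^n$ is closed and convex, $\bA\in\real^{r\times n}$, and each $Z^i$ is compact, convex and contains $\bzero$. Each $g_i$ is convex in $\bx$ and concave in $\bz_i$, and the maxima are attained. We set $R_i=\max_{\bz\in Z^i}\norm{\bz}$. The next two assumptions hold throughout.

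\begin{assumption}\label{ass:opt}
The minimum $v^*$ in \eqref{eq:ro} is attained. We let $\bx^*$ denote an arbitrary minimizer.
\end{assumption}
\begin{assumption}\label{ass:slater}
There are $\hat\bx$ and $\varepsilon>0$ such that $\bA\hat\bx=\bb$, the closed ball of radius $\varepsilon$ around $\hat\bx$ lies in $X$, and every $f_i$ is negative on this ball.
\end{assumption}

Let $\gamma=-\max_if_i(\hat\bx)>0$, and let $\smin$ be the smallest positive singular value of $\bA$; we do not need full row rank. Fix a strict lower bound $\underline v<v^*$ and put $\delta=v^*-\underline v$. The constants of Postek and Shtern are
\begin{equation}\label{eq:constants}
\bar\lambda=\frac{\bc^\top\hat\bx-\underline v}{\gamma},\qquad
R_\bw=\frac{\bc^\top\hat\bx-\underline v+\varepsilon\norm{\bc}}{\varepsilon\smin}.
\end{equation}
If there are no equality constraints, all terms involving $\bA$ or $\bw$ are to be deleted.

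\subsection{The lifted Lagrangian and the penalty function}
Let $U^i=\{\lambda_i(\bz_i,1):\bz_i\in Z^i,\ \lambda_i\ge0\}$, a closed convex cone. For $\bu_i=\lambda_i(\bz_i,1)\in U^i$, set $\tilde g_i(\bx,\bu_i)=\lambda_ig_i(\bx,\bz_i)$. The symbol $\lambda_i$ always denotes the last coordinate of $\bu_i$ when the latter is present. The algorithms work with
\[
\bar L(\bx,\by)=\bc^\top\bx+\sum_{i=1}^m\tilde g_i(\bx,\bu_i)+\bw^\top(\bA\bx-\bb),
\]
where $\by=(\bu_1,\dots,\bu_m,\bw)$ ranges over $Y=U^1\times\dots\times U^m\times\real^r$. Our analysis works with the violations and the penalized error
\[
V(\bx)=\sum_{i=1}^m[f_i(\bx)]_+,\qquad H(\bx)=\norm{\bA\bx-\bb},\qquad
\Phi_{a,\rho}(\bx)=\bc^\top\bx-v^*+aV(\bx)+\rho H(\bx).
\]

\section{Algorithms and their guarantees}\label{sec:algorithms}
We begin with the inequality on which all three theorems rest.

\begin{proposition}\label{prop:mix}
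For every $\bx\in X$,
\[
\Phi_{\bar\lambda,R_\bw}(\bx)\ \ge\ \delta\left(\frac{V(\bx)}{\gamma}+\frac{H(\bx)}{\varepsilon\smin}\right)\ \ge\ 0 .
\]
\end{proposition}
\begin{proof}
Put $t_1=V(\bx)/\gamma$ and $t_2=H(\bx)/(\varepsilon\smin)$. Since $\bA\bx-\bb=\bA(\bx-\hat\bx)$, the equation $\bA\bd=\bA\bx-\bb$ has a solution with $\norm{\bd}\le\varepsilon t_2$. The point $\check\bx=\hat\bx-\bd/t_2$ (take $\check\bx=\hat\bx$ if $t_2=0$) therefore lies in the Slater ball. The convex combination
\[
\bx'=\frac{\bx+t_1\hat\bx+t_2\check\bx}{1+t_1+t_2}\in X
\]
is feasible, because $(1+t_1+t_2)f_i(\bx')\le f_i(\bx)-t_1\gamma\le0$ and $(1+t_1+t_2)(\bA\bx'-\bb)=\bA\bx-\bb-\bA\bd=\bzero$. Hence $\bc^\top\bx'\ge v^*$, which reads
\[
0\le\bc^\top\bx-v^*+(t_1+t_2)(\bc^\top\hat\bx-v^*)-\bc^\top\bd .
\]
Since $-\bc^\top\bd\le\varepsilon\norm{\bc}t_2$, the right-hand side is at most $\Phi_{\bar\lambda,R_\bw}(\bx)-\delta(t_1+t_2)$ by \eqref{eq:constants}.
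\end{proof}

Both algorithms return $\bar\bx^N=\frac1N\sum_{k=1}^N\bx^k$. For a starting point $(\bx^0,\by^0)$ and step parameters $\tau,\theta_i,\theta_\bw>0$, their guarantees involve
\[
D(a,\rho)=\frac{\norm{\bx^0-\bx^*}^2}{\tau}+\sum_{i=1}^m\frac{(1+4R_i^2)\max\{a,\lambda_i^0\}^2}{\theta_i}+\frac{(\rho+\norm{\bw^0})^2}{\theta_\bw}.
\]

\subsection{The subgradient method}
Given caps $\hat\lambda$ and $\hat R$, let $\hat U^i=\{\bu_i\in U^i:\lambda_i\le\hat\lambda\}$ and $W=\{\bw:\norm{\bw}\le\hat R\}$.

\algbox{\textbf{SGSP}\\
\textbf{Initialization.} Choose $\bx^0\in X$, $\bu_i^0\in\hat U^i$, $\bw^0\in W$, and set $(\bx^1,\by^1)=(\bx^0,\by^0)$.\\
\textbf{General step.} For $k\in[N]$, take $\bv_\bx^k\in\partial_\bx\bar L(\bx^k,\by^k)$, $\bv_i^k\in\partial_{\bu_i}(-\bar L)(\bx^k,\by^k)$, $\bv_\bw^k=\bb-\bA\bx^k$, and set
\begin{gather*}
\bx^{k+1}=P_X\bigl(\bx^k-\tfrac{\tau}{\sqrt N}\bv_\bx^k\bigr),\qquad
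\bw^{k+1}=P_W\bigl(\bw^k-\tfrac{\theta_\bw}{\sqrt N}\bv_\bw^k\bigr),\\
\bu_i^{k+1}=P_{\hat U^i}\bigl(\bu_i^k-\tfrac{\theta_i}{\sqrt N}\bv_i^k\bigr),\quad i\in[m].
\end{gather*}}

\begin{theorem}\label{thm:sgsp}
Let $X$ be compact, and suppose that $\norm{\bv_\bx^k}\le G_\bx$ and $\norm{\bv_i^k}\le G_i$ for all $k$ and $i$. Put $G_\bw=\norm{\bA}\max_{\bx\in X}\norm{\bx}+\norm{\bb}$ and
\[
E(a,\rho)=\frac{1}{2\sqrt N}\Bigl(D(a,\rho)+\tau G_\bx^2+\sum_{i=1}^m\theta_iG_i^2+\theta_\bw G_\bw^2\Bigr).
\]
\textup{(i)} If $\hat\lambda\ge\max\{\bar\lambda+1,2\bar\lambda\}$ and $\hat R\ge\max\{R_\bw+1,2R_\bw\}$, then
\[
V(\bar\bx^N)+H(\bar\bx^N)\le E(\bar\lambda+1,R_\bw+1),\qquad
|\bc^\top(\bar\bx^N-\bx^*)|\le E(2\bar\lambda,2R_\bw).
\]
\textup{(ii)} With the original caps $\hat\lambda=\bar\lambda$ and $\hat R=R_\bw$,
\[
\frac{V(\bar\bx^N)}{\gamma}+\frac{H(\bar\bx^N)}{\varepsilon\smin}\le\frac{E(\bar\lambda,R_\bw)}{\delta},\qquad
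|\bc^\top(\bar\bx^N-\bx^*)|\le\bigl(\bc^\top\hat\bx-\underline v+\varepsilon\norm{\bc}\bigr)\frac{E(\bar\lambda,R_\bw)}{\delta}.
\]
\end{theorem}

\subsection{The Chambolle--Pock method}
If every $g_i$ is biaffine, then $\tilde g_i(\bx,\bu_i)=\bx^\top\tilde\bQ_i\bu_i+\tilde\bq_i^\top\bu_i$ for some $\tilde\bQ_i$ and $\tilde\bq_i$. With $\bB=[\tilde\bQ_1,\dots,\tilde\bQ_m,\bA^\top]$ and $\bq=(\tilde\bq_1,\dots,\tilde\bq_m,-\bb)$, we get
\[
\bar L(\bx,\by)=\bc^\top\bx+\bx^\top\bB\by+\bq^\top\by .
\]
No caps are used in this case, and $X$ may be unbounded.

\algbox{\textbf{CP}\\
\textbf{Initialization.} Choose $\bx^0\in\real^n$, $\by^0\in Y$, and set $\bx^{-1}=\bx^0$.\\
\textbf{General step.} For $k\in[N]$, set
\[
\by^k=P_Y\bigl(\by^{k-1}+\sigma(\bq+\bB^\top(2\bx^{k-1}-\bx^{k-2}))\bigr),\qquad
\bx^k=P_X\bigl(\bx^{k-1}-\tau(\bc+\bB\by^k)\bigr).
\]}

\begin{theorem}\label{thm:cp}
Let $\tau,\sigma>0$ satisfy $\tau\sigma\norm{\bB}^2\le1$, and take $\theta_i=\theta_\bw=\sigma$ in $D$. Then
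\[
V(\bar\bx^N)+H(\bar\bx^N)\le\frac{D(\bar\lambda+1,R_\bw+1)}{2N},\qquad
|\bc^\top(\bar\bx^N-\bx^*)|\le\frac{D(2\bar\lambda,2R_\bw)}{2N}.
\]
\end{theorem}

\subsection{Comparison with the original bounds}\label{sec:compare}
With $K=\max\{4,\,1+4\max_iR_i^2\}$, we have
\begin{equation}\label{eq:K}
D(a,\rho)\le K\left(\frac{\max\{\norm{\bx^*},\norm{\bx^0}\}^2}{\tau}+\sum_{i=1}^m\frac{\max\{a,\lambda_i^0\}^2}{\theta_i}+\frac{\max\{\rho,\norm{\bw^0}\}^2}{\theta_\bw}\right).
\end{equation}
Thus Theorems~\ref{thm:sgsp}(i) and~\ref{thm:cp} imply the bounds of Postek and Shtern,\footnote{Their SGSP bound has the actual step sizes, such as $\tau/\sqrt N$, in the denominators, and so does not tend to zero. We read the unscaled parameters there, as in their Proposition 5. We also state CP with its standard signs.} with two differences.
\begin{enumerate}
\item \emph{Caps.} They state the bounds of Theorem~\ref{thm:sgsp}(i) for the caps in (ii). Example~\ref{ex:caps} shows that this is false, and that the constant in (ii) must depend on $\delta$.
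\item \emph{Prefactor.} They have $K_0=\max\{2,\,1+4\max_iR_i^2\}$ in place of $K$. The two agree if some $R_i\ge\sqrt3/2$, for instance if some $Z^i$ is a unit ball. Our bounds also imply theirs, with $K_0$, for CP when $\bx^0=\bzero$ and $\bw^0=\bzero$, and for SGSP when $\bw^0=\bzero$ (their SGSP bound has an extra factor $2$ in the first term). In the remaining cases we claim only $K\le2K_0$. Example~\ref{ex:four} shows that for CP the number $4$ cannot be lowered.
\end{enumerate}

\section{Convergence results}\label{sec:convergence}
\subsection{EB algorithms}
A lower bound on the penalty function converts upper bounds on it into the two guarantees.

\begin{lemma}\label{lem:convert}
If $\kappa\ge0$ and $\Phi_{\bar\lambda,R_\bw}(\bx)\ge-\kappa$, then
\[
V(\bx)+H(\bx)\le\Phi_{\bar\lambda+1,R_\bw+1}(\bx)+\kappa,\qquad
|\bc^\top\bx-v^*|\le\Phi_{2\bar\lambda,2R_\bw}(\bx)+2\kappa .
\]
\end{lemma}
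\begin{proof}
We have $V+H=\Phi_{\bar\lambda+1,R_\bw+1}-\Phi_{\bar\lambda,R_\bw}$ and $v^*-\bc^\top\bx=\Phi_{2\bar\lambda,2R_\bw}-2\Phi_{\bar\lambda,R_\bw}$. Also $\bc^\top\bx-v^*\le\Phi_{2\bar\lambda,2R_\bw}$.
\end{proof}

The general theorem is stated in terms of the ordinary Lagrangian
\[
L(\bx,\blambda,\bw)=\bc^\top\bx+\sum_{i=1}^m\lambda_if_i(\bx)+\bw^\top(\bA\bx-\bb),\qquad \blambda\ge\bzero .
\]
It allows $\bar\bx^N\notin X$, provided that the $f_i$ are defined at $\bar\bx^N$.

\begin{definition}[Postek and Shtern]
Let $\psi(N)\downarrow0$, $\phi,\beta\ge0$ and $\tau,\theta_i,\theta_\bw>0$. For a starting point $(\bx^0,\blambda^0,\bw^0)$, put
\[
M(\blambda,\rho,\alpha)=\frac{\max\{\norm{\bx^*},\norm{\bx^0}\}^2}{\tau}+\sum_{i=1}^m\frac{\max\{\lambda_i,\lambda_i^0\}^2}{\theta_i}+\frac{\max\{\rho,\norm{\bw^0}\}^2}{\theta_\bw}+\phi(1+\alpha^2).
\]
An algorithm is \emph{$\psi$-ergodically bounded} ($\psi$-EB) if its averages satisfy
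\begin{align}
L(\bar\bx^N,\blambda,\bw)-L(\bx^*,\blambda^*,\bw^*)+\alpha\dist(\bar\bx^N,X)&\le\psi(N)\,M(\blambda,\norm{\bw},\alpha),\label{eq:eb1}\\
L(\bar\bx^N,\blambda^*,\bw^*)-L(\bx^*,\blambda^*,\bw^*)+\beta\dist(\bar\bx^N,X)&\ge0\label{eq:eb2}
\end{align}
for all $N$, $\blambda\ge\bzero$, $\bw$, $\alpha\ge0$, and all saddle points $(\bx^*,(\blambda^*,\bw^*))$ of $L$ on $X\times(\real^m_+\times\real^r)$.
\end{definition}

\begin{theorem}\label{thm:eb}
Let $\mathbf 1$ be the all-ones vector. For every $\psi$-EB algorithm and every minimizer $\bx^*$,
\begin{align*}
V(\bar\bx^N)+H(\bar\bx^N)+\dist(\bar\bx^N,X)&\le\psi(N)\,M\bigl((\bar\lambda+1)\mathbf 1,\,R_\bw+1,\,\beta+1\bigr),\\
|\bc^\top(\bar\bx^N-\bx^*)|&\le\psi(N)\,M\bigl(2\bar\lambda\mathbf 1,\,2R_\bw,\,2\beta\bigr).
\end{align*}
\end{theorem}
\begin{proof}
To use the definition we must exhibit a saddle point. Let $\pi(\bp,\bh)=\bar\lambda\sum_i[p_i]_++R_\bw\norm{\bh}$. By Proposition~\ref{prop:mix}, the open convex cone $O=\{(t,\bp,\bh):t+\pi(\bp,\bh)<0\}$ is disjoint from the convex set
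\[
C=\{(t,\bp,\bh):\ t\ge\bc^\top\bx-v^*,\ p_i\ge f_i(\bx)\ \forall i,\ \bh=\bA\bx-\bb\ \text{ for some }\bx\in X\}.
\]
Both closures contain the origin, so some linear form is negative on $O$ and nonnegative on $C$. As $(-1,\bzero,\bzero)\in O$, we may scale it to be $t+\blambda^{*\top}\bp+\bw^{*\top}\bh$. Negativity on $O$ gives $\blambda^{*\top}\bp+\bw^{*\top}\bh\le\pi(\bp,\bh)$ for all $\bp,\bh$, and in particular $\blambda^*\ge\bzero$. Nonnegativity on $C$ gives $L(\bx,\blambda^*,\bw^*)\ge v^*$ on $X$. Since $L(\bx^*,\cdot,\cdot)\le v^*$, we have a saddle point of value $v^*$.

Now \eqref{eq:eb2} and the bound by $\pi$ give $\Phi_{\bar\lambda,R_\bw}(\bar\bx^N)\ge-\beta\dist(\bar\bx^N,X)$. Maximizing both sides of \eqref{eq:eb1} over $\blambda\in[0,a]^m$ and $\norm{\bw}\le\rho$ gives
\[
\Phi_{a,\rho}(\bar\bx^N)+\alpha\dist(\bar\bx^N,X)\le\psi(N)\,M(a\mathbf 1,\rho,\alpha).
\]
Apply Lemma~\ref{lem:convert} with $\kappa=\beta\dist(\bar\bx^N,X)$.
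\end{proof}

\subsection{The two algorithms}\label{sec:rates}
For SGSP and CP we do not need Theorem~\ref{thm:eb} or any saddle point. Their averages lie in $X$, so Proposition~\ref{prop:mix} lets us apply Lemma~\ref{lem:convert} with $\kappa=0$. It remains to bound $\Phi_{a,\rho}(\bar\bx^N)$ from above.

\begin{lemma}\label{lem:test}
Let $\by^0\in Y$, let $(\bx^k,\by^k)\in X\times Y$ for $k\in[N]$, and let $a,\rho\ge0$. There is $\by\in Y$ with $\lambda_i\le a$ and $\norm{\bw}\le\rho$ such that
\begin{gather}
N\,\Phi_{a,\rho}(\bar\bx^N)\le\sum_{k=1}^N\bigl[\bar L(\bx^k,\by)-\bar L(\bx^*,\by^k)\bigr],\label{eq:test}\\
\frac{\norm{\bx^0-\bx^*}^2}{\tau}+\sum_{i=1}^m\frac{\norm{\bu_i^0-\bu_i}^2}{\theta_i}+\frac{\norm{\bw^0-\bw}^2}{\theta_\bw}\le D(a,\rho).\label{eq:radius}
\end{gather}
\end{lemma}
\begin{proof}
Let $\bz_i$ maximize $g_i(\bar\bx^N,\cdot)$ over $Z^i$. Take $\bu_i=a(\bz_i,1)$ if $f_i(\bar\bx^N)>0$, and $\bu_i=\bzero$ otherwise. Take $\norm{\bw}\le\rho$ with $\bw^\top(\bA\bar\bx^N-\bb)=\rho H(\bar\bx^N)$. Then $\bar L(\bar\bx^N,\by)=v^*+\Phi_{a,\rho}(\bar\bx^N)$. Inequality \eqref{eq:test} follows because $\bar L(\cdot,\by)$ is convex and, by feasibility, $\bar L(\bx^*,\by^k)\le v^*$. For \eqref{eq:radius}, use $\norm{\bu_i^0-\bu_i}^2\le(\lambda_i^0+\lambda_i)^2R_i^2+(\lambda_i^0-\lambda_i)^2$.
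\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgsp}]
Let $0\le a\le\hat\lambda$ and $0\le\rho\le\hat R$, so that the point $\by$ of Lemma~\ref{lem:test} respects the caps. Let $\bp^k$ be one of the blocks $\bx^k,\bu_i^k,\bw^k$. Denote its step by $\eta/\sqrt N$, its subgradient by $\bv^k$, the bound on $\norm{\bv^k}$ by $G$, and the corresponding block of $(\bx^*,\by)$ by $\bp$. Projections are nonexpansive, so
\[
\norm{\bp^{k+1}-\bp}^2\le\norm{\bp^k-\bp}^2-\frac{2\eta}{\sqrt N}(\bv^k)^\top(\bp^k-\bp)+\frac{\eta^2G^2}{N}.
\]
Summing over $k$ gives
\[
\sum_{k=1}^N(\bv^k)^\top(\bp^k-\bp)\le\frac{\sqrt N}{2}\Bigl(\frac{\norm{\bp^0-\bp}^2}{\eta}+\eta G^2\Bigr).
\]
By the subgradient inequalities at $(\bx^k,\by^k)$, the difference $\bar L(\bx^k,\by)-\bar L(\bx^*,\by^k)$ is at most the sum of $(\bv^k)^\top(\bp^k-\bp)$ over the blocks. Lemma~\ref{lem:test} therefore yields $\Phi_{a,\rho}(\bar\bx^N)\le E(a,\rho)$.

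Part (i) follows from Lemma~\ref{lem:convert}. In part (ii), the first bound is Proposition~\ref{prop:mix}. The second follows from the first, \eqref{eq:constants}, and
\[
-\bar\lambda V(\bar\bx^N)-R_\bw H(\bar\bx^N)\le\bc^\top\bar\bx^N-v^*\le E(\bar\lambda,R_\bw),
\]
since $\delta\le\bc^\top\hat\bx-\underline v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cp}]
If $\bp^+=P_C(\bp^--\eta\bv)$ and $\bp\in C$, then $(\bp^--\eta\bv-\bp^+)^\top(\bp-\bp^+)\le0$, that is,
\[
2\eta\,\bv^\top(\bp^+-\bp)\le\norm{\bp^--\bp}^2-\norm{\bp^+-\bp}^2-\norm{\bp^+-\bp^-}^2 .
\]
Take $\by$ from Lemma~\ref{lem:test}, and put $\be^k=\bx^k-\bx^{k-1}$. The $k$th term of \eqref{eq:test} is
\[
\Gamma_k=(\bc+\bB\by^k)^\top(\bx^k-\bx^*)-(\bq+\bB^\top\bx^k)^\top(\by^k-\by).
\]
The dual step uses $\bx^k-(\be^k-\be^{k-1})$ in place of $\bx^k$. Applying the projection inequality to both steps thus gives
\begin{align*}
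2\Gamma_k\le{}&\tfrac1\tau\bigl(\norm{\bx^{k-1}-\bx^*}^2-\norm{\bx^k-\bx^*}^2-\norm{\be^k}^2\bigr)-2(\be^k-\be^{k-1})^\top\bB(\by^k-\by)\\
&+\tfrac1\sigma\bigl(\norm{\by^{k-1}-\by}^2-\norm{\by^k-\by}^2-\norm{\by^k-\by^{k-1}}^2\bigr)\\
={}&T_{k-1}-T_k-S(\be^{k-1},\by^{k-1}-\by^k),
\end{align*}
where
\[
S(\be,\bh)=\tfrac1\tau\norm{\be}^2+2\be^\top\bB\bh+\tfrac1\sigma\norm{\bh}^2,\qquad
T_k=\tfrac1\tau\norm{\bx^k-\bx^*}^2+S(\be^k,\by^k-\by).
\]
The step-size condition gives $S\ge0$, so $2\sum_k\Gamma_k\le T_0$. Since $\be^0=\bzero$, \eqref{eq:radius} gives $T_0\le D(a,\rho)$. Hence $\Phi_{a,\rho}(\bar\bx^N)\le D(a,\rho)/(2N)$ for all $a,\rho\ge0$, and Lemma~\ref{lem:convert} finishes the proof.
\end{proof}

\subsection{Intersections of uncertainty sets}
Suppose that $Z^i=\bigcap_{l=1}^{s_i}Z^{i,l}$, where each $Z^{i,l}$ is compact and convex, with radius $R_{i,l}$ and cone $U^{i,l}$. Suppose also that $g_i$ is convex-concave on $X\times Z^{i,s_i}$. To project only onto the individual cones, Postek and Shtern keep one copy $\bu_{i,l}\in U^{i,l}$ for each $l$ and run the algorithms on
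\[
\breve L\bigl((\bx,\bomega),\by\bigr)=\bc^\top\bx+\bw^\top(\bA\bx-\bb)+\sum_{i=1}^m\Bigl[\tilde g_i(\bx,\bu_{i,s_i})+\sum_{l<s_i}\bomega_{i,l}^\top(\bu_{i,l}-\bu_{i,s_i})\Bigr].
\]
\begin{assumption}\label{ass:split}
Each $Z^i$ contains the ball of radius $\varepsilon_i>0$ around $\bzero$, and $g_i(\bx^*,\bzero)\ge-\bar\mu_i$ for some $\bar\mu_i>0$.
\end{assumption}
They show by duality that $\bomega_{i,l}$ may be restricted to
\[
\Omega^i=\{(\bnu,\mu):\ -\bar\mu_i\le\mu\le0,\ \norm{\bnu}\le-\mu/\varepsilon_i\}.
\]
We obtain this set by mixing again, with the nominal scenario $\bzero$ in the role of the Slater point. Note that concavity of $g_i(\bx,\cdot)$ makes $\tilde g_i(\bx,\cdot)$ superadditive on $U^{i,s_i}$.

\begin{proposition}\label{prop:shift}
Under Assumption~\ref{ass:split}, for any $\bu_{i,l}\in U^{i,l}$, $l\in[s_i]$, there are $\bomega_{i,l}\in\Omega^i$ such that
\[
\tilde g_i(\bx^*,\bu_{i,s_i})+\sum_{l<s_i}\bomega_{i,l}^\top(\bu_{i,l}-\bu_{i,s_i})\le0 .
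\]
\end{proposition}
\begin{proof}
Write $\bu_{i,s_i}-\bu_{i,l}=(\bzeta_l,\eta_l)$, and put $t_l=[\norm{\bzeta_l}/\varepsilon_i-\eta_l]_+$ and $t=\sum_lt_l$. Since $\norm{\bzeta_l}\le\varepsilon_i(\eta_l+t)$, the point
\[
\bu_{i,s_i}+(\bzero,t)=\bu_{i,l}+(\bzeta_l,\eta_l+t)
\]
is a sum of two elements of $U^{i,l}$. This holds for every $l\in[s_i]$, so the point lies in $U^i$. Feasibility of $\bx^*$ and superadditivity give
\[
0\ge\tilde g_i\bigl(\bx^*,\bu_{i,s_i}+(\bzero,t)\bigr)\ge\tilde g_i(\bx^*,\bu_{i,s_i})-\bar\mu_it .
\]
Take $\bomega_{i,l}=\bzero$ if $t_l=0$, and otherwise $\bomega_{i,l}=\bar\mu_i\bigl(\bzeta_l/(\varepsilon_i\norm{\bzeta_l}),-1\bigr)$, with $\bzero/0=\bzero$. Then $\bomega_{i,l}\in\Omega^i$ and $\bomega_{i,l}^\top(\bu_{i,l}-\bu_{i,s_i})=-\bar\mu_it_l$.
\end{proof}

We now run the algorithms on $\breve L$, with primal block $(\bx,\bomega)$, starting from $\bomega^0=\bzero$ and $\lambda_{i,l}^0=\lambda_i^0$. In SGSP, each $\bomega_{i,l}$ is projected onto $\Omega^i$, each $\lambda_{i,l}$ is capped by $\hat\lambda$, and $G_\bx$ and $G_i$ refer to the blocks $(\bx,\bomega)$ and $(\bu_{i,l})_{l\in[s_i]}$. In CP, $\bomega$ is unconstrained and $\bB$ is the matrix of the bilinear part of $\breve L$.

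\begin{corollary}
Under Assumption~\ref{ass:split}, Theorems~\ref{thm:sgsp} and~\ref{thm:cp} hold for these runs after two changes to $D$: replace $1+4R_i^2$ by $\sum_l(1+4R_{i,l}^2)$, and add $\tau^{-1}\sum_i(s_i-1)\bar\mu_i^2(1+\varepsilon_i^{-2})$.
\end{corollary}
\begin{proof}
Form $\by$ by setting all copies equal to the $\bu_i$ of Lemma~\ref{lem:test}. The coupling terms then vanish, so $\sum_k\breve L((\bx^k,\bomega^k),\by)\ge N(v^*+\Phi_{a,\rho}(\bar\bx^N))$. Choose $\bomega$ by applying Proposition~\ref{prop:shift} to the sums $\sum_k\bu_{i,l}^k$. By superadditivity, $\sum_k\breve L((\bx^*,\bomega),\by^k)\le Nv^*$. Thus \eqref{eq:test} holds for $\breve L$, with $(\bx^*,\bomega)$ in place of $\bx^*$. Since $\norm{\bomega_{i,l}}^2\le\bar\mu_i^2(1+\varepsilon_i^{-2})$, \eqref{eq:radius} holds with the modified $D$. The two telescoping arguments are unchanged.
\end{proof}

\section{Examples: the corrections are necessary}\label{sec:examples}
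Both examples have $n=m=1$. They have no equality constraints, but one can be added on a dummy coordinate without affecting the conclusions.

\begin{example}[The caps in SGSP]\label{ex:caps}
Minimize $-x$ over $X=[-2,2]$, with $g_1(x,z)=x$ and $Z^1=[-1,1]$. Then $v^*=0$. The choices $\hat x=-1$ and $\underline v=-\delta$, with $0<\delta\le1$, give $\bar\lambda=1+\delta$. We may take $G_\bx=1$ and $G_1=2$.

Run SGSP with the cap $\hat\lambda=\bar\lambda$ from $x^0=1$ and $\bu^0=(0,\bar\lambda)$. While $x^k>0$, the dual iterate does not move, and $x^{k+1}=x^k-\tau\delta/\sqrt N$. If $\delta\le1/(2\tau\sqrt N)$, then $\bar x^N\ge1/2$, so the violation and the absolute objective error are both at least $1/2$. The original bounds, however, are $\mathcal O(1/\sqrt N)$ uniformly in $\delta$. Under the literal reading described in the footnote, they tend to a constant that is below $1/2$ when $\tau$ and $\theta_1$ are large, so they fail in that reading too. The original proof tests the gap estimate at multipliers such as $\lambda^*+1$, which here exceeds the cap.
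\end{example}

\begin{example}[The prefactor in CP]\label{ex:four}
Minimize $x$ over $X=[-1,1]$, with $g_1(x,z)=x-2$ and $Z^1=[-\frac12,\frac12]$. Then $x^*=-1$, $\norm{\bB}=1$ and $K_0=2$. For $N\ge2$, run CP with $\sigma=1$ and $\tau=2/N$ from $x^0=1$ and $\bu^0=\bzero$.

The dual iterate stays at $\bzero$, and $x^k=1-2k/N$. The objective error is therefore $1-1/N$. A bound of the form \eqref{eq:K} with prefactor $K'$ would make it at most $K'/4+\mathcal O(1/N)$. Hence $K'\ge4$ is necessary. The objective bound of Theorem~\ref{thm:cp} equals $1+\mathcal O(1/N)$ here, so it is asymptotically attained.
\end{example}

\section{Conclusions}\label{sec:conclusions}
The convergence rates of first-order methods on the lifted Lagrangian follow from two bounds on one penalty function. The lower bound comes from mixing with the Slater point and does not depend on the algorithm. The upper bound comes from testing the iterates against $\bx^*$ and a worst-case scenario. To analyze another method whose iterates stay in $X\times Y$, it therefore suffices to bound the sum in \eqref{eq:test}.

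\end{document}
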